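# A Short Proof of Exact Dynamic Support Tracking by Compressive MUSIC

Claude

*Autonomous unpublished manuscript*

## Abstract

Following the support of a sparse signal over time is a basic task in array processing. Kim, Lee and Ye showed that, given $r$ noiseless measurement vectors per time point, a deletion test followed by an addition test tracks the support exactly when at most $r-1$ indices enter at each step. Their proof rests on two earlier subspace criteria. This paper gives a direct proof, in which one linear combination of the measurement vectors settles both tests and no rank is computed. The printed theorem omits a general position hypothesis that its proof uses, and an example shows that it is false without it. We restore that hypothesis. By reversing our argument, we also determine exactly which signals are tracked under the printed hypotheses alone.

## I. Introduction

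In source localization and dynamic imaging, a few sources are active at any moment, and the active set changes slowly. The previous support is then a useful guide to the current one. For a single measurement vector, the modified-CS method of Vaswani and Lu [2] exploits this by seeking the solution that is sparsest outside the previous support.

Kim, Lee and Ye [1] studied the multiple measurement vector (MMV) model

$$B(t)=AX(t),\qquad t=0,1,\dots, \tag{1}$$

where $X(t)$ has $r$ columns and few nonzero rows. Their main theorem [1, Theorem 3] says that no sparse optimization is needed if fewer than $r$ indices enter the support at each step. One subspace test deletes the indices that have left, and a second adds those that have entered.

The main contribution of this paper is a shorter, self-contained proof of that theorem. Fix an active index $j$. With $r$ measurement vectors, we can form a combination that keeps source $j$ and cancels every other newly entered source. This combination is the $j$-th column of $A$ plus columns that were active before and still are. Both tests have those columns available, so both accept $j$. Inactive indices are rejected by linear independence.

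One correction is necessary. The proof in [1] needs the nonzero rows of $X(t)$ to be in general position. This is assumed in the criterion it imports [3, Theorem 4.3 and Corollary 4.4], but it is missing from the statements in [1], and the literal statement of the tracking theorem is false. Our Theorem 1 restores this hypothesis and leaves the others unchanged. Theorem 2 assumes only the printed hypotheses and gives a necessary and sufficient condition for success, so it covers every instance in which the printed conclusion holds. The separate result on thresholds for noisy data [1, Theorem 4] is not treated here.

Section II reviews the earlier proofs. Section III states the results, Section IV gives exact examples including the counterexample, and Section V concludes. The whole proof of the tracking theorem is Appendix A. Appendix B proves two supplementary theorems.

### A. Notations and Mathematical Preliminaries

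We write $\mathbf a_j$ for column $j$ of $A\in\mathbb R^{m\times n}$, where $m<n$, and $A_J$ for the submatrix of columns indexed by $J$. Row $i$ of $X$ is $\mathbf x^i$, and $\operatorname{supp}X=\{i:\mathbf x^i\ne0\}$. The range of a matrix $M$ is $R(M)$, its transpose is $M^*$, and $P_W$ is the orthogonal projection onto a subspace $W$.

**Definition 1.** A family of at least $r$ vectors in $\mathbb R^r$ is in *general position* if every subfamily of at most $r$ vectors is linearly independent.

**Definition 2.** The number $\operatorname{spark}(A)$ is the size of a smallest dependent set of columns of $A$.

**Definition 3.** The *restricted isometry constant* $\delta_s(A)$ is the least $\delta\ge0$ such that
$$(1-\delta)\|\mathbf x\|^2\le\|A\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$$
whenever $\mathbf x$ has at most $s$ nonzero entries.

We use only the immediate consequence that, if $\delta_s(A)<1$, every set of at most $s$ columns of $A$ is independent.

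## II. Subspace Criteria for Compressive MUSIC: A Review

This section is for comparison and credit. None of the results in it is used in our proofs. Let $B=AX$ have rank $r$, put $S=\operatorname{supp}X$ and $k=|S|$, and suppose that the nonzero rows of $X$ are in general position.

When $r=k$, MUSIC [8], [9] finds $S$ by testing whether $\mathbf a_j\in R(B)$. For $r<k$, compressive MUSIC [3] and the subspace-augmented MUSIC of Lee, Bresler and Junge [6] first enlarge $R(B)$. They rely on the augmentation identity

$$R([B\;A_J])=R(A_S)\qquad\text{for }J\subset S,\ |J|=k-r; \tag{2}$$

see [6, Proposition 5.6].

The proof in [1] combines two criteria. The first is the generalized MUSIC criterion, which [3] obtains by proving $\operatorname{spark}(Q^*A)=k-r+1$ for an orthonormal basis $Q$ of $R(B)^\perp$, deducing a rank test, and converting it into a projection test. The second is the support selection criterion [4, Theorem 4.1], whose proof takes (2) as given. To join them, [1] chooses $k-r$ of the retained indices, shows that they give the same augmented space as all the retained indices, and treats the indices inside and outside this choice separately.

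The shortest self-contained derivation of both criteria that we know is in the later paper [5]. It proves a criterion for $[A_I\;B]$ to be rank deficient (Theorem 1 there). Under size restrictions on $I$, it then deduces (Corollary 2)

$$\operatorname{rank}[A_I\;B]=|I|+r-q\qquad\text{when }|I\cap S|=k-r+q,\ q\ge0. \tag{3}$$

Each test follows by comparing two such ranks (Theorems 2 and 3). The restrictions include $|I|\le k$, so these statements do not directly cover a support that shrinks.

All of these arguments first determine an augmented subspace or its dimension. Ours only writes down the one vector being tested. This removes the spark computation, the identities (2) and (3), and the auxiliary sets of size $k-r$. Changes in sparsity need no separate treatment.

The two ingredients of our proof have precedents. The rejection of inactive indices is the independence argument of [4, Theorem 4.1]. Combining measurement vectors to cancel prescribed rows is the standard device of zero forcing, which Ye, Kim and Bresler use in the proof of a rank minimization result [7, Theorem 3.1]. What we add is to apply it to the newly entered rows, where it settles both tests at once and is also necessary for their success.

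## III. Deterministic Support Tracking using Zero Forcing

### A. Signals in General Position

We use the model of [1].

**Definition 4.** A *noiseless canonical dynamic MMV problem* consists of measurements (1), where $X(t)\in\mathbb R^{n\times r}$ and $\operatorname{rank}B(t)=r$ for all $t$. Its supports, sparsity levels and sets of new indices are
$$S(t)=\operatorname{supp}X(t),\qquad k(t)=|S(t)|,\qquad D(t)=S(t)\setminus S(t-1)\quad(t\ge1).$$

The hypotheses printed in [1, Theorem 3] are a correct initial support and, at all times,

$$|D(t)|\le r-1,\qquad r\le k(t)\le k_{\max},\qquad \delta_{2k_{\max}}(A)<1. \tag{4}$$

For an index set $J$, write $V_t(J)=R([B(t)\;A_J])$. Let the columns of $Q(t)$ be an orthonormal basis of $R(B(t))^\perp$.

**Theorem 1** (Kim, Lee and Ye [1, Theorem 3], with general position restored). *Suppose that a noiseless canonical dynamic MMV problem satisfies (4), and that the nonzero rows of $X(t)$ are in general position for each $t\ge1$. Starting from $I(0)=S(0)$, perform the following steps for $t=1,2,\dots$*

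- **[Support deletion]**
$$I(t)^a=\big\{j\in I(t-1):\ \mathbf a_j^*P_{V_t(I(t-1)\setminus\{j\})^\perp}\,\mathbf a_j=0\big\}.$$
- **[Support addition]**
$$I(t)=\big\{j:\ \mathbf a_j^*\big[P_{R(Q(t))}-P_{R(P_{R(Q(t))}A_{I(t)^a})}\big]\mathbf a_j=0\big\}.$$

*Then $I(t)=S(t)$ for all $t$. In particular, the sparsity estimate $|I(t)|$ equals $k(t)$.*

*Proof.* Given in Appendix A. ∎

### B. Arbitrary Signals and the Sampling Condition

The proof uses general position only once. Keeping just what is needed at that point gives the exact condition for success.

**Theorem 2.** *Suppose that a noiseless canonical dynamic MMV problem satisfies (4), and run the procedure of Theorem 1 from $I(0)=S(0)$. Then $I(t)=S(t)$ for all $t$ if and only if*

$$\mathbf x(t)^j\notin\operatorname{span}\{\mathbf x(t)^i:\ i\in D(t)\setminus\{j\}\}\qquad\text{for all }t\ge1\text{ and }j\in S(t). \tag{5}$$

*Proof.* Given in Appendix B. ∎

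The hypothesis on $A$ is also used only once, and it can be sharpened in the same way.

**Theorem 3.** *Let $1\le u<r\le k_{\max}$, $n\ge k_{\max}+u$ and $\operatorname{spark}(A)>k_{\max}$. Consider all sequences $X(t)$ with nonzero rows in general position, $r\le k(t)\le k_{\max}$ and $|D(t)|\le u$. The procedure of Theorem 1, started from the correct support, tracks every such sequence if and only if*
$$\operatorname{spark}(A)>k_{\max}+u.$$

*Proof.* Given in Appendix B. ∎

The column counts behind the sufficiency in Theorem 3 go back to [4] for deletion with $u=r-1$, and to [6] for addition.

## IV. Numerical Examples

The following examples are exact. Take $m=6$, $n=7$, $r=2$ and $k_{\max}=3$. Let the rows of $A$ be an orthonormal basis of the hyperplane orthogonal to $(1,\dots,1)\in\mathbb R^7$. Then
$$\|A\mathbf x\|^2=\|\mathbf x\|^2-\tfrac17\Big(\sum_i x_i\Big)^2,$$
so $\delta_6(A)\le6/7$ by the Cauchy–Schwarz inequality.

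Let $X(0)$ have support $\{1,2,4\}$ and nonzero rows $(1,0),(0,1),(1,1)$. Let $S(1)=\{1,2,3\}$ and $X(t)=X(1)$ for $t\ge2$. Thus $D(1)=\{3\}$, and each choice of $X(1)$ below gives a canonical problem satisfying (4).

| Rows $1,2,3$ of $X(1)$ | $B(1)$ | General position | Condition (5) | $I(1)$ |
|---|---|---|---|---|
| $(1,0),(0,1),(1,1)$ | $[\mathbf a_1+\mathbf a_3,\ \mathbf a_2+\mathbf a_3]$ | yes | holds | $\{1,2,3\}$ |
| $(1,0),(1,0),(0,1)$ | $[\mathbf a_1+\mathbf a_2,\ \mathbf a_3]$ | no | holds | $\{1,2,3\}$ |
| $(1,0),(0,1),(0,1)$ | $[\mathbf a_1,\ \mathbf a_2+\mathbf a_3]$ | no | fails | $\{1\}$ |

The first line is an instance of Theorem 1. The second follows from Theorem 2 and shows that (5) is strictly weaker than general position.

The third line refutes the statement as printed in [1]. To check it, use the form (6) of the tests in Appendix A and the independence of any six columns. Deletion keeps index $1$, since $\mathbf a_1$ is a column of $B(1)$. It removes $4$. It also removes the active index $2$, because
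$$\mathbf a_2\notin\operatorname{span}\{\mathbf a_1,\ \mathbf a_2+\mathbf a_3,\ \mathbf a_4\}.$$
The only column of $A$ in $\operatorname{span}\{\mathbf a_1,\mathbf a_2+\mathbf a_3\}$ is $\mathbf a_1$, so addition returns $I(1)=\{1\}$. This happens even though $X(1)$ is the unique sparsest solution of $AX=B(1)$.

## V. Conclusion

Exact support tracking by compressive MUSIC follows from solving at most $r$ linear equations for each active index, together with the independence of small sets of columns of $A$. The same argument identifies the signals that are tracked: no active row may lie in the span of the newly entered rows other than itself. It also gives the sharp spark condition for a prescribed number of new indices.

## Appendix A

*Proof of Theorem 1.* By induction, assume that $I:=I(t-1)$ equals $S(t-1)$. Drop $t$ from the notation and put $K=S\cap I$, so that $S$ is the disjoint union of $K$ and $D$.

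The space $V(J)$ is the orthogonal sum of $R(B)$ and $R(P_{R(Q)}A_J)$. Hence the bracket in the addition step is the projection onto $V(I^a)^\perp$, and the two steps read

$$I^a=\{j\in I:\ \mathbf a_j\in V(I\setminus\{j\})\},\qquad I(t)=\{j:\ \mathbf a_j\in V(I^a)\}. \tag{6}$$

**(a) If $j\in S$, then $\mathbf a_j\in V(K\setminus\{j\})$.** The rows of $X$ indexed by $D\cup\{j\}$ are nonzero and number at most $r$, so they are independent. Thus some $\mathbf c\in\mathbb R^r$ satisfies

$$\mathbf x^j\mathbf c=1,\qquad \mathbf x^i\mathbf c=0\quad\text{for }i\in D\setminus\{j\}. \tag{7}$$

Expanding $B\mathbf c=\sum_{i\in S}(\mathbf x^i\mathbf c)\,\mathbf a_i$ gives
$$\mathbf a_j=B\mathbf c-\sum_{i\in K\setminus\{j\}}(\mathbf x^i\mathbf c)\,\mathbf a_i\ \in V(K\setminus\{j\}).$$

**(b) If $j\notin S$, then $\mathbf a_j\notin V(I\setminus\{j\})$.** The columns of $A$ indexed by $I\cup D\cup\{j\}$ number at most $k_{\max}+r\le2k_{\max}$, so they are independent. The space $V(I\setminus\{j\})$ lies in the span of those other than $\mathbf a_j$.

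Since $K\subset I$, statements (a) and (b) give $I^a=K$. The space $V(K)$ contains $\mathbf a_j$ for $j\in S$, by (a). It does not contain $\mathbf a_j$ for $j\notin S$, by (b), because then $K\subset I\setminus\{j\}$. Hence $I(t)=S$. ∎

## Appendix B

We keep the notation of Appendix A.

*Proof of Theorem 2.* For given $t$ and $j$, condition (5) says exactly that (7) has a solution. This was the only use of general position in Appendix A, so (5) is sufficient.

Conversely, suppose that $I=S(t-1)$ and $I(t)=S$, and let $j\in S$. Then $\mathbf a_j\in V(I\setminus\{j\})$. Indeed, if $j\in I^a$, this is the deletion test. Otherwise it follows from the addition test, since $I^a\subset I\setminus\{j\}$. So there are $\mathbf c\in\mathbb R^r$ and scalars $z_i$ with
$$\mathbf a_j=\sum_{i\in S}(\mathbf x^i\mathbf c)\,\mathbf a_i+\sum_{i\in I\setminus\{j\}}z_i\,\mathbf a_i .$$
The columns indexed by $S\cup I$ are independent, and the second sum contains no index of $D\cup\{j\}$. Comparing coefficients at these indices gives (7), and hence (5). ∎

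*Proof of Theorem 3.* Since $\operatorname{spark}(A)>k_{\max}$, every sequence under consideration has $\operatorname{rank}B(t)=r$. Statement (a) holds because its proof uses no property of $A$.

Suppose that $\operatorname{spark}(A)>k_{\max}+u$. We argue by induction as in Appendix A, and need only check that each $j\notin S$ is rejected. In the deletion step $j\in I$, so the argument for (b) involves just the $|I\cup D|\le k_{\max}+u$ columns indexed by $I\cup D$. Thus $I^a=K$. In the addition step $V(K)\subset R(A_S)$, and the at most $k_{\max}+1$ columns indexed by $S\cup\{j\}$ are independent. Thus $I(t)=S$.

Now suppose that $\operatorname{spark}(A)\le k_{\max}+u$. Choose a set $U$ of $k_{\max}+u$ indices and $j\in U$ with $\mathbf a_j\in R(A_{U\setminus\{j\}})$. Partition $U$ into $K$, $D$ and $E$, with $|D|=|E|=u$ and $j\in E$. Set $S(0)=K\cup E$ and $S(t)=K\cup D$ for $t\ge1$. Give each active index $i$ the row $(1,i,\dots,i^{r-1})$. These rows are in general position by the Vandermonde determinant.

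At time $1$, statement (a) gives $\mathbf a_i\in V(K)$ for every $i\in D$. So $V(S(0)\setminus\{j\})$ contains every column indexed by $U\setminus\{j\}$, and therefore contains $\mathbf a_j$. By (6), $j\in I(1)^a\subset I(1)$, although $j\notin S(1)$. ∎

## References

Theorem numbers refer to the arXiv versions.

[1] J. M. Kim, O. K. Lee and J. C. Ye, "Exact dynamic support tracking with multiple measurement vectors using compressive MUSIC," arXiv:1110.0378, 2011.

[2] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, no. 9, pp. 4595–4607, 2010.

[3] J. M. Kim, O. K. Lee and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398, 2010.

[4] J. M. Kim, O. K. Lee and J. C. Ye, "Compressive MUSIC with optimized partial support for joint sparse recovery," in *Proc. IEEE Int. Symp. Inf. Theory*, 2011, arXiv:1102.3288.

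[5] J. M. Kim, O. K. Lee and J. C. Ye, "Improving noise robustness in subspace-based joint sparse recovery," arXiv:1112.3446, 2011.

[6] K. Lee, Y. Bresler and M. Junge, "Subspace methods for joint sparse recovery," arXiv:1004.3071, 2010.

[7] J. C. Ye, J. M. Kim and Y. Bresler, "Improving M-SBL for joint sparse recovery using a subspace penalty," arXiv:1503.06679, 2015.

[8] R. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, vol. 34, no. 3, pp. 276–280, 1986.

[9] P. Feng, *Universal Minimum-Rate Sampling and Spectrum-Blind Reconstruction for Multiband Signals*, Ph.D. dissertation, University of Illinois at Urbana-Champaign, 1997.
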